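# Vehicle Aggregation, Honeycomb and Path-Bridge Facets for the Min-Max K-vehicles Windy Rural Postman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Min-Max K-vehicles Windy Rural Postman Problem asks for K tours that together service the required edges of a windy graph, the longest tour being as short as possible. Benavent, Corberán, Plana and Sanchis determined when the K-C inequalities, written for a subset of the vehicles, induce facets of its polyhedron. They left the corresponding questions for Honeycomb and Path-Bridge inequalities open. We extend their theorem to every single-vehicle inequality that depends on the traversal variables. Written for a nonempty proper subset of the fleet, such an inequality induces a facet if and only if it does so for a single route and either the subset has one vehicle or the constant term is nonzero. We then characterize the facets among the aggregate, disaggregate and P-aggregate Honeycomb and Path-Bridge inequalities, and among the disaggregate and P-aggregate Honeycomb₀₂ inequalities. Deciding whether an aggregate Honeycomb inequality induces a facet is NP-complete.

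**Keywords:** Windy Rural Postman Problem, multivehicle, facets, Honeycomb inequalities, Path-Bridge inequalities.

## 1 Introduction

In a windy graph $G=(V,E)$, the cost of an edge depends on the direction in which it is traversed. Given a set $E_R$ of required edges, the Windy Rural Postman Problem (WRPP) asks for a cheapest closed walk traversing all of them. In its min-max version (MM K-WRPP), identical vehicles based at a depot share the required edges and the longest tour is minimized. This objective goes back to Frederickson, Hecht and Kim [11].

Benavent, Corberán, Plana and Sanchis formulated the MM K-WRPP in [3]. In [4] they wrote the K-C and K-C₀₂ inequalities of the WRPP for the whole fleet (*aggregate* version), for one vehicle (*disaggregate*) and for a subset of P vehicles (*P-aggregate*), and studied when each version induces a facet. They left two polyhedral questions open. The first is when the more general Honeycomb inequalities [8, 9], which they proved valid, induce facets. The second is whether Letchford's Path-Bridge inequalities [12] have valid and facet-inducing versions of the three kinds.

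Later work includes a branch-price-and-cut algorithm [2] and the survey [5]. Single-vehicle polyhedra with service variables are studied in [1, 7], and such a polyhedron is used in [6] to obtain disaggregate facets for a problem with several drones. We take this point of view from those papers. To our knowledge, no general criterion for aggregation over several vehicles has been given, and the two questions have remained open.

Section 2 fixes the notation. In Section 3 we determine what happens to an arbitrary facet for two or more vehicles when these are replaced by groups of vehicles. This extends the P-aggregate theorem of [4] to every inequality that depends on the traversal variables (Theorem 3). Sections 4 and 5 answer the two questions with explicit necessary and sufficient conditions, except for aggregate Honeycomb₀₂ inequalities. For these we have an exact linear-algebraic criterion, but our combinatorial condition is only sufficient. Section 6 contains some conclusions.

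## 2 The problem and its polyhedron

As in [4], $G$ is connected, vertex 1 is the depot, every vertex is incident with a required edge, and there are $\widehat K\ge2$ vehicles. Let $\mathcal C\subseteq\mathbb R^{2|E|}$ be the space of *circulations*, the vectors $x$ with $\sum_{(i,j)\in\delta(i)}(x_{ij}-x_{ji})=0$ for all $i\in V$. For an edge set $F$, write $x(F)=\sum_{(i,j)\in F}(x_{ij}+x_{ji})$. For a vector $y$ indexed by edges, write $y(F)=\sum_{e\in F}y_e$.

A *route* is a pair $z=(x,y)$, where $x$ is a nonnegative integer circulation, $y\in\{0,1\}^{E_R}$, and

$$x_{ij}+x_{ji}\ge y_e\qquad\forall e=(i,j)\in E_R,\tag{1}$$

$$x(\delta(S))\ge2y_e\qquad\forall S\subseteq V\setminus\{1\},\ \forall e\in E_R(S).\tag{2}$$

Here $E_R(S)$ is the set of required edges inside $S$. Thus $x$ consists of a closed walk through the depot that traverses every *serviced* edge ($y_e=1$), and possibly other closed walks. The zero vector is a route, and so is a sum of routes servicing disjoint sets.

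A *solution with $q$ vehicles* is a list of routes $z^1,\dots,z^q$ with $\sum_ky^k=\mathbf 1$. Let $\mathcal P_q$ be the convex hull of these solutions and $\mathcal R$ that of the routes. Then $\mathcal P_1=\mathrm{WRPP}(G)$ and $\mathcal P_{\widehat K}=\mathrm{KWRPP}(G)$. For a set $\Omega$ of vehicles, let $z^\Omega=(x^\Omega,y^\Omega)=\sum_{k\in\Omega}z^k$.

A vehicle that traverses every edge in both directions may service any set of edges. It may also add any nonnegative integer circulation, and these span $\mathcal C$. Hence $\mathcal R$ has full dimension in $\mathcal C\times\mathbb R^{E_R}$, and the affine hull of $\mathcal P_q$ is given by $x^k\in\mathcal C$ and $\sum_ky^k=\mathbf 1$.

All inequalities have rational coefficients. Linear forms in $x$ are regarded as functions on $\mathcal C$, so they do not change when we *add a potential*, that is, replace each $u_{ij}$ by $u_{ij}+\phi_j-\phi_i$. We use the standard fact that a nonempty proper face is a facet exactly when every equation satisfied by its points is, on the affine hull, a multiple of its defining equation.

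## 3 Facets obtained by aggregating vehicles

Let $\Omega_1,\dots,\Omega_q$, with $q\ge2$, be a partition of the fleet into nonempty groups. Given linear forms $g_t$ on $\mathcal C\times\mathbb R^{E_R}$, consider the following inequalities, for $q$ and for $\widehat K$ vehicles respectively:

$$\sum_{t=1}^qg_t(z^t)\ge\beta,\tag{3}$$

$$\sum_{t=1}^qg_t(z^{\Omega_t})\ge\beta.\tag{4}$$

**Theorem 1** *Inequality (4) is valid for* KWRPP(G) *if and only if (3) is valid for $\mathcal P_q$. It is facet-inducing if and only if (3) induces a facet $\mathcal F$ of $\mathcal P_q$ and, for every $t$ with $|\Omega_t|\ge2$, no nonzero linear form $\varphi$ satisfies $\varphi(z^t)=0$ on $\mathcal F$.*

**Proof:** Adding the routes within each group maps the solutions with $\widehat K$ vehicles onto those with $q$ vehicles, and one affine hull onto the other. This proves the first statement. It also shows that, if the face $\mathcal F$ of (3) is empty, improper or of codimension at least two, then so is the face of (4). Assume therefore that $\mathcal F$ is a facet.

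Suppose that $\varphi(z^t)=0$ on $\mathcal F$, with $\varphi\ne0$ and $|\Omega_t|\ge2$. Since $q\ge2$, this equation is nontrivial on the affine hull. Up to the sign of $\varphi$, (3) is then equivalent to $\varphi(z^t)\ge0$. Every route occurs as $z^t$ in some solution, so $\varphi\ge0$ on all routes. The face of (4) therefore satisfies $\varphi(z^k)=0$ for every $k\in\Omega_t$. Two of these equations are independent because $\widehat K\ge3$, so this face is not a facet.

Suppose now that there is no such form, and let $\sum_k\varphi_k(z^k)=\gamma$ hold on the face of (4). Given a solution in $\mathcal F$, assign each $z^t$ to one vehicle of $\Omega_t$ and leave the others idle. The result is tight for (4). Changing the chosen vehicle from $k\in\Omega_t$ to $l\in\Omega_t$ gives $(\varphi_k-\varphi_l)(z^t)=0$ on $\mathcal F$, whence $\varphi_k=\varphi_l$. The equation thus comes from an equation for $q$ vehicles that holds on $\mathcal F$, and that equation is a multiple of the one given by (3). ♦

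### 3.1 Aggregate inequalities

Let $ax\ge\alpha$, with $\alpha>0$, induce a facet of WRPP(G). Its tight tours span $\mathcal C$, so a form with constant value $\gamma$ on them equals $(\gamma/\alpha)a$. Let $\Omega$ be a nonempty proper subset of the fleet, and let $b\in\mathbb R^{E_R}$ satisfy $b(E_R)=0$. Consider

$$\sum_{k=1}^{\widehat K}ax^k\ge\alpha+b\,y^\Omega.\tag{5}$$

For $b=0$ this is the *aggregate* inequality, which is valid because the routes add up to a WRPP tour. A *splitting* is a solution with two vehicles such that $ax^1+ax^2=\alpha+by^1$.

**Theorem 2** *A valid inequality (5) is facet-inducing for* KWRPP(G) *if and only if the only pair $(\lambda,p)\in\mathbb R\times\mathbb R^{E_R}$ such that*

$$\lambda\,ax^1=p\,y^1\qquad\text{for every splitting}\tag{6}$$

*is $(0,0)$. In particular, the answer does not depend on $\widehat K$ or $\Omega$.*

**Proof:** The two-vehicle inequality depends on both $x^1$ and $x^2$, so the exception in Theorem 1 cannot occur. We may therefore take $\widehat K=2$ and $\Omega=\{1\}$.

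After eliminating $y^2$, an equation of the face reads $u^1x^1+u^2x^2=py^1+\gamma$. Letting vehicle 2 do all the work gives $u^2=(\gamma/\alpha)a$. Subtracting a multiple of the defining equation, we may assume that $u^2=0$ and $\gamma=0$. Letting vehicle 1 do all the work now gives $u^1=\lambda a$. What remains is an equation (6). Since it does not involve $x^2$, it is a multiple of the defining equation only if it is zero. ♦

**Note 1** If two different required edges $e,e'$ are serviced by the same vehicle in every splitting, then $0=y^1_e-y^1_{e'}$ is a nonzero equation (6), and (5) is not facet-inducing.

### 3.2 Disaggregate and P-aggregate inequalities

Given an inequality $ax\ge by+\beta$ for one route and a nonempty proper subset $\Omega$ of the fleet, consider

$$ax^\Omega\ge by^\Omega+\beta.\tag{7}$$

This is its *disaggregate* version if $|\Omega|=1$ and its *P-aggregate* version otherwise.

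**Theorem 3** *Let $a$ be nonzero on $\mathcal C$. Inequality (7) is valid for* KWRPP(G) *if and only if $ax\ge by+\beta$ is valid for $\mathcal R$. It is facet-inducing if and only if $ax\ge by+\beta$ induces a facet of $\mathcal R$ and either $|\Omega|=1$ or $\beta\ne0$.*

**Proof:** Every route $z^1$ extends to a solution with two vehicles. In such an extension $y^2$ is determined, while the possible $x^2$ affinely span $\mathcal C$. Hence $ax^1\ge by^1+\beta$ is valid, or facet-inducing, for $\mathcal P_2$ exactly when it is so for $\mathcal R$.

Apply Theorem 1 to $\Omega$ and its complement. A facet of $\mathcal R$ lies in a hyperplane through the origin exactly when $\beta=0$, which settles the condition for the first group. An equation $\varphi(z^2)=0$ of the facet cannot depend on $x^2$. Since $a\ne0$, it is a multiple of the defining equation only if $\varphi=0$. So the second group imposes no condition. ♦

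The exceptions in Theorem 8 of [4] are precisely the cases in which the constants $2-(K-2)|F|$ and $2-(K-1)|F|$ vanish.

To obtain facets of $\mathcal R$ we use simultaneous lifting, in the spirit of Zemel [15]. Let $D\subseteq E_R$ and $\alpha>0$. We call $ax\ge\alpha$ a *$D$-facet* if:

- it holds for every route servicing $D$, and
- the closed walks with $ax=\alpha$ that visit all the vertices and traverse $D$ span $\mathcal C$.

The $E_R$-facets are the facets of WRPP(G) with $\alpha>0$. For $Y\subseteq D$, let $f(Y)$ be the minimum of $ax$ over the routes servicing $Y$. It exists because validity forces $a$ to be nonnegative on closed walks. Define

$$\mathcal B=\{b\in\mathbb R^D:\ b(U)\ge\alpha-f(D\setminus U)\ \ \forall U\subseteq D\}.$$

This polyhedron is nonempty and lies in the nonnegative orthant, so it has vertices.

**Theorem 4** *Let $ax\ge\alpha$ be a $D$-facet and $\Omega$ a nonempty proper subset of the fleet. The inequality*

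$$ax^\Omega\ge\alpha-\sum_{e\in D}b_e(1-y^\Omega_e)\tag{8}$$

*is valid and facet-inducing for* KWRPP(G) *if and only if $b$ is a vertex of $\mathcal B$ and either $|\Omega|=1$ or $b(D)\ne\alpha$.*

**Proof:** By Theorem 3, it suffices to show that (8), written for one route, induces a facet of $\mathcal R$ exactly when $b$ is a vertex. It is valid exactly when $b\in\mathcal B$. If $b\in\mathcal B$ is not a vertex, the inequality is the average of two nonproportional valid ones.

Let $b$ be a vertex and let $ux=vy+\gamma$ hold on the face. The tight walks in the definition, servicing exactly $D$, show that $u$ is a multiple of $a$. We may thus assume that $u=0$, and then $vy=v(D)$ on the face. Since those walks span $\mathcal C$, each $e\in E_R\setminus D$ is traversed by one of them, and servicing it gives $v_e=0$. Each constraint of $\mathcal B$ that is tight at $b$ provides a tight route servicing exactly $D\setminus U$, so $v(U)=0$. These constraints have rank $|D|$, hence $v=0$. ♦

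### 3.3 Configurations

The inequalities of the next sections are defined on a partition of $V$ into sets inducing connected subgraphs. We call these sets *nodes*. Shrinking them gives a multigraph $G^*$, and $r$ denotes the node containing the depot. The coefficients $a$ are nonnegative and vanish inside the nodes. From now on, *cost* refers to $a$.

The walk of a route through the depot shrinks to a closed walk of $G^*$ through $r$. Conversely, such a walk of $G^*$ extends, at no cost, to a route traversing every edge inside the nodes it visits. We may therefore work in $G^*$. If both vehicles of a splitting visit a node, either may service a required edge $e$ inside it, so (6) gives $p_e=0$ whenever $b_e=0$.

A configuration also specifies a set $F$ of required edges joining different nodes. It is *full* if $F$ contains all such edges. Aggregate inequalities are considered only for full configurations, where every node not incident with $F$ contains a required edge. A *tour* will mean a closed walk of $G^*$ that visits all the nodes and traverses $F$. For both families we shall check the following property.

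> (∗) Every tour costs at least $\alpha$, and every form on the arcs of $G^*$ that is constant on the tours of cost $\alpha$ is, up to a potential, a multiple of $a$.

Property (∗) implies that the extensions of the tight tours span $\mathcal C$. Indeed, a form vanishing on them vanishes on all closed walks inside nodes, so it is zero inside the nodes after adding a potential. By (∗) it equals $\lambda a$, and $\lambda\alpha=0$. In particular, a full configuration gives a facet of WRPP(G).

These single-vehicle facet results are known [8, 9, 12]. We include proofs because we need the structure of the tight tours.

## 4 Honeycomb and Honeycomb₀₂ inequalities

We use the configurations of [4, Section 3.2], which consist of:

- a spanning tree $T$ of $G^*$, with *leaves* $W_1,\dots,W_L$ and *inner nodes* $M_1,\dots,M_n$, where $L\ge2$ and $n=K-1\ge1$;
- a set $F$ of required edges forming a connected graph on the leaves, with all degrees even;
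- a *type* $\pi_s\in\{0,1\}$ for each leaf $s$, such that leaves of the same type have different neighbours in $T$.

In a Honeycomb (HC) configuration all types are 0. In a Honeycomb₀₂ (HC₀₂) configuration both types occur, type 1 being type $\mathcal O$ of [4]. For $L=2$ we get the K-C and K-C₀₂ configurations.

Let $d$ be the distance in $T$. Let $\bar v$ be the neighbour of $v$ in $T$ if $v$ is a leaf, and $v$ itself otherwise. The coefficient of an arc between different nodes is

$$a(v,w)=d(\bar v,\bar w)+\rho(v,w),\qquad
\rho(v,w)=\begin{cases}0&v,w\text{ inner},\\ 1-\pi_v&v\text{ a leaf},\ w\text{ inner},\\ 1+\pi_w&v\text{ inner},\ w\text{ a leaf},\\ |\pi_v-\pi_w|&v,w\text{ leaves}.\end{cases}\tag{9}$$

An edge $e$ between leaves has the same cost $a_e\ge1$ in both directions. The right-hand side is $\alpha=2n+a(F)$, where $a(F)=\sum_{e\in F}a_e$. The *projection* of an edge $vw$ is the path of $T$ from $\bar v$ to $\bar w$.

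To *complete* a walk is to attach its unvisited inner nodes one at a time, each by an edge of $T$ traversed in both directions, at cost 2. For different leaves $s,t$ with $\pi_s\ge\pi_t$, let $T_{st}$ be the path of $T$ from $s$ to $t$. If it has $k$ inner nodes, it costs $2k-a(s,t)$. If $\pi_s>\pi_t$, then $a(s,t)=k$.

**Note 2** Let $T'$ be obtained from $T$ by identifying all the leaves. The following tours cost $\alpha$:

(i) an Euler tour of $F$, with both directions of every edge of a spanning tree of $T'$;

(ii) an Euler tour of $F$, a path $T_{st}$ and an edge from $t$ to $s$, completed;

(iii) for $\pi_s>\pi_t$, two copies of $T_{st}$ and a partition of $F$ into two trails from $t$ to $s$, completed.

Moreover, for each inner node $M$ there is a closed walk of cost $\alpha-2$ that traverses $F$ and visits every node but $M$, because each component of $T-M$ contains a leaf.

**Lemma 1** *HC and HC₀₂ configurations satisfy (∗).*

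**Proof:** Remove from a tour one traversal of each edge of $F$. The remaining multigraph has even degrees. Let $\Gamma$ be one of its components, with a nonempty set $S$ of inner nodes. An undirected Euler tour of $\Gamma$ projects to a closed walk of $T$ through $S$, which has length at least $2(|S|-1)$.

The tour enters $S$ from the leaves some number $\ell\ge1$ of times, and leaves it as often. If $\ell\ge2$, the exits contribute at least 2 to the sum of $\rho$ over $\Gamma$. If $\ell=1$, the entry from $s$ and the exit to $t$ contribute $2-\pi_s+\pi_t$. When $s\ne t$, parity gives an $s$–$t$ path of $\Gamma$ through leaves, which contributes at least $|\pi_s-\pi_t|$. In all cases $\Gamma$ costs at least $2|S|$, so the tour costs at least $\alpha$.

Let $u$ be constant on the tight tours. Any two edges of $T$ lie on a path between leaves, hence on a cycle of $T'$. So there are two spanning trees of $T'$ that differ only by exchanging these edges. By (i), $u_{vw}+u_{wv}$ is the same on all edges of $T$. Subtracting a multiple of $a$ and adding a potential, we may assume that $u=0$ on the arcs of $T$.

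Consider another arc, from $v$ to $w$.

- If $v,w$ are not both leaves, take a tour (i) containing their path in $T$, and replace the copy directed from $v$ to $w$ by the arc.
- If both are leaves and $\pi_v\le\pi_w$, compare a tour (ii) using the arc with a tour (i) having the same orientation of $F$.
- If both are leaves and $\pi_v>\pi_w$, replace one copy of $T_{vw}$ in a tour (iii) by the arc.

Each case gives two tight tours which show that $u$ vanishes on the arc. ♦

### 4.1 Aggregate inequalities

Consider a full HC configuration, so that $a$ is symmetric. A *chain* is a path of $G^*$ between different leaves $s,t$ that visits only leaves and costs exactly $a(s,t)$. Equivalently, the projections of its edges concatenate to the path from $\bar s$ to $\bar t$. The nodes of that path form the *trace* of the chain. Every edge between leaves is a chain. A family of chains is *compatible* if their traces are pairwise disjoint.

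**Lemma 2** *In a tight tour of an HC configuration, remove one traversal of each edge of $F$. Each remaining component $\Gamma$ with an edge has a nonempty set $S$ of inner nodes, and the tour crosses $\delta(S)$ exactly twice. Either $\Gamma$ has only one leaf, or its edges between leaves form a chain through all its leaves, with trace contained in $S$.*

**Proof:** Equality must hold throughout the first part of the proof of Lemma 1. Edges between leaves have positive cost, so $S\ne\emptyset$. The sum of $\rho$ is $2\ell$, so $\ell=1$. The projected walk has length $2(|S|-1)$, so $S$ induces a subtree of $T$ and the walk uses exactly its edges, twice each.

An Euler tour of $\Gamma$ consists of a trail from a leaf $s$ through all of $S$ to a leaf $t$, followed by a possibly empty trail from $t$ to $s$ through leaves. The projection of the first trail uses every edge of the subtree, and uses twice those off the path from $\bar s$ to $\bar t$. Hence the second trail projects exactly onto that path. ♦

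When $r$ is a leaf, call a set $U$ of leaves *thin* if $r\notin U$ and exactly two edges of $F$ leave $U$. A family of chains *frees* a leaf $W$ if, for every thin set $U$ containing $W$, some chain of the family has an edge leaving $U$.

**Theorem 5** *The aggregate inequality of a full HC configuration is facet-inducing for* KWRPP(G) *if and only if:*

1. *the depot lies in a leaf,*
2. *every inner node contains exactly one required edge, and*
3. *every leaf is freed by some compatible family of chains, which may depend on the leaf.*

The proof uses the following property of Eulerian graphs.

**Lemma 3** *Let $X$ be a 4-edge-connected Eulerian multigraph, loops allowed, with a node $r$ and edge weights $\psi$. Suppose that $\psi(X_1)=0$ whenever the edges are partitioned into two possibly empty closed trails $X_1,X_2$ through $r$. Then $\psi=0$.*

**Proof:** We use the splitting-off theorem of Lovász [13]. In an Eulerian multigraph, the non-loop edges at any node can be paired so that replacing each pair by a single edge preserves the maximum number of edge-disjoint paths between any two other nodes. Give each new edge the weight of the trail it represents, inserting any loops at the removed node into one of these trails. The hypotheses are preserved. To prove that $\psi_e=0$, we may thus assume that the only nodes are $r$ and the ends of $e$.

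With one node, take $X_1=\{e\}$. With two nodes there are at least four parallel edges, and any two of them may form $X_1$, so all have weight zero. Adding a loop to $X_1$ shows that it too has weight zero. This proves the lemma for loops and for edges at $r$.

Let $e=vw$, with $r,v,w$ distinct. If $r$ is adjacent to both $v$ and $w$, let $X_1$ be a triangle through $e$. The rest is connected because every node keeps two non-loop edges, so $\psi_e=0$. Otherwise, say, there are at least four edges $rv$ and four edges $vw$. Taking two of each shows that any two edges $vw$ have total weight zero, and again $\psi_e=0$. ♦

**Proof of Theorem 5:** *Necessity.* The two walks of a splitting form a tight tour, to which we apply Lemma 2. If $r$ belongs to one of the sets $S$, only one vehicle leaves $S$, and it services all of $F$. If $r$ is a leaf, only one vehicle enters each $S$. By Note 1, conditions 1 and 2 are necessary.

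The chains of the tour form a compatible family. Suppose it does not free $W$, and let $U\ni W$ be a thin set that no chain leaves. Add to $U$ the inner nodes of the components whose leaves lie in $U$. The tour crosses the boundary of this set only twice, so one vehicle services all the edges of $F$ at $W$. If condition 3 fails at $W$, this happens in every splitting, and Note 1 applies.

*Sufficiency.* Let $(\lambda,p)$ satisfy (6).

*Step 1: $\lambda=0$.* Take $e=rs\in F$. A tour (ii) consists, before completion, of four $r$–$s$ trails: two copies of $e$, the path $T_{rs}$, and an Euler trail of $F-e$. Give two of them to each vehicle. If each receives a copy of $e$, either may service it, so $p_e=0$. If vehicle 1 receives both copies and services only $e$, we get $p_e=2\lambda a_e$. Hence $\lambda=0$.

*Step 2: $p(E_R(M))=0$ for every inner node $M$.* Vehicle 1 follows $T$ from $r$ to $M$ and back, servicing the required edges in the inner nodes of this path. Vehicle 2 traverses $F$ and attaches the other inner nodes, each of which is joined to a leaf by a path of $T$ avoiding the first path. This is a splitting, and the claim follows by induction on $d(r,M)$. By condition 2, $p$ vanishes inside the inner nodes.

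*Step 3: $p$ vanishes inside the leaves.* Fix a compatible family. Let $X$ be the Eulerian multigraph on the leaves formed by $F$, a new copy of each chain, and an edge joining the ends of each chain. This last edge stands for the corresponding path of $T$, and the cycle it closes costs twice the size of the trace. Hence every partition of $X$ into two closed trails through $r$ gives, after completion, a splitting.

The sets avoiding $r$ that are left by only two edges of $X$ are the thin sets left by no chain. Call them *closed*. The set $C$ of leaves freed by the family is the complement of their union.

All cuts of $X$ are even, so each $W\in C\setminus\{r\}$ is joined to $r$ by four edge-disjoint paths. Pair these paths, and insert the remaining closed trails wherever they meet them. Both vehicles now visit $W$, and both always visit $r$. By condition 3, $p$ vanishes inside every leaf.

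*Step 4: $p$ vanishes on $F$.* Keep the notation of Step 3. If two closed sets meet or are joined by an edge of $X$, their union is closed, by submodularity of cuts. The maximal closed sets are therefore disjoint and nonadjacent. The edges meeting one of them are consecutive in an Euler tour of $X$ from $r$, so they form a trail with both ends in $C$. Replace each such trail by one edge, obtaining an Eulerian multigraph $X'$ on $C$.

A 2-edge cut of $X'$ would extend to one of $X$, by placing each removed set on the side of one end of its trail. This would give a closed set meeting $C$. So $X'$ is 4-edge-connected.

Weight each edge of $X'$ by the sum of $p$ over the original edges of $F$ it represents. In the splittings of Step 3, let each edge of $F$ be serviced by the vehicle holding its original copy. By (6) and Lemma 3, all the weights are zero.

Now fix an Euler tour of $F$ starting at $r$. It enters each maximal closed set exactly once. Between consecutive visits to $C$, it therefore traverses exactly the edges of $F$ represented by one edge of $X'$. Thus $p$ sums to zero on every initial segment ending in $C$. By condition 3, every leaf belongs to $C$ for some family. All initial segments then have sum zero, so $p=0$ and Theorem 2 applies. ♦

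**Note 3** Condition 3 holds if $r$ is a leaf adjacent in $G^*$ to all the other leaves. For $L=2$ we therefore recover Theorem 1 of [4] and its converse. The condition can fail in small examples. Let $T$ be a star with four legs of length two, let $F$ be a 4-cycle on its leaves, and let there be no other edges between leaves. No compatible family frees the leaf opposite to $r$.

**Theorem 6** *For every $\widehat K\ge2$, it is NP-complete to decide whether the aggregate inequality of a given full HC configuration is facet-inducing for* KWRPP(G).

**Proof:** The families in condition 3 are a certificate of polynomial size. We reduce from satisfiability with at most three occurrences of each variable, which is NP-complete [14]. After eliminating pure literals and renaming, each variable has one negative occurrence and one or two positive ones. We may assume that $m\ge1$ clauses remain.

Create two leaves $s_o,t_o$ for each occurrence $o$. If $o$ lies in clause $j$, put $s_o$ in a group $C_{j-1}$ and $t_o$ in a group $C_j$. Place the depot in a leaf of $C_0$. Connect each group by a path with four parallel required edges at every step. In each clause choose one occurrence and join its two leaves by two required edges. Join the two leaves of every other occurrence by one nonrequired edge. These required edges form $F$. The thin sets are exactly $U_j=C_j\cup\dots\cup C_m$, for $1\le j\le m$. The edges from $U_j$ to the other leaves correspond to the occurrences in clause $j$.

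The tree $T$ is a path of inner nodes with one leaf attached to each. The leaves of each variable are placed consecutively. If $o$ is its negative occurrence and $o',o''$ are the positive ones, their order is

$$s_{o'},\ s_o,\ t_{o'},\ s_{o''},\ t_o,\ t_{o''},$$

omitting $o''$ if it does not exist. The projections of complementary occurrences share an edge, and those of any other two occurrences have no common node.

To obtain a simple graph $G$, let each inner node be one required edge, and each leaf a path of required edges on four vertices. Conditions 1 and 2 hold.

If the formula is satisfiable, one true occurrence from each clause gives a compatible family that frees every leaf. Conversely, a compatible family that frees a leaf of $C_m$ uses an occurrence from every clause. The edges of the family have edge-disjoint projections, so no two of these occurrences are complementary. The formula is then satisfiable. ♦

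When condition 2 fails, the lifting introduced in [4] for K-C inequalities can be used. For different required edges $e,e'$ in one inner node $M$, consider

$$\sum_{k=1}^{\widehat K}ax^k\ge\alpha+2(y^\Omega_e-y^\Omega_{e'}).\tag{10}$$

**Theorem 7** *Let a full HC configuration satisfy conditions 1 and 3 of Theorem 5. Suppose that each inner node with more than one required edge lies, together with $M$, on some path of $T$ starting at $r$. Then (10) is valid and facet-inducing for every nonempty proper subset $\Omega$ of the fleet.*

**Proof:** The right-hand side exceeds $\alpha$ only if two vehicles visit $M$. In the proof of Lemma 1, the component containing $M$ then has $\ell\ge2$ and costs at least $2|S|+2$. So (10) is valid.

The splittings in Steps 1 to 4 can keep $e,e'$ in the same vehicle. They give $\lambda=0$, $p=0$ on $F$ and inside the leaves, and $p(E_R(M'))=0$ for every inner node $M'$.

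For a leaf $t$ with $M$ on $T_{rt}$, let both vehicles follow $T_{rt}$ and return along two trails partitioning $F$. After completion the cost is $\alpha+2$. This is a splitting if vehicle 1 services $e$ and vehicle 2 services $e'$. It shows that $p$ vanishes on the other required edges in the nodes of $T_{rt}$. Varying $t$, we find that $p$ is supported on $\{e,e'\}$. The same splitting now gives $p_e=0$, and hence $p_{e'}=0$. ♦

**Theorem 8** *In a full HC₀₂ configuration, suppose that every path of $T$ between leaves of different types contains $r$. The aggregate inequality is facet-inducing, except when $n=1$, $|F|=2$ and $r$ is the inner node, in which case it is not.*

**Proof:** Let $(\lambda,p)$ satisfy (6). Cut a fixed Euler tour of $F$ at any two visits to leaves $s,t$ with $\pi_s>\pi_t$. Giving each vehicle one piece and one copy of $T_{st}$, and completing, produces a splitting. Every node lies on such a path $T_{st}$, so $p$ is supported on $F$.

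If some inner node differs from $r$, take one, $M$, adjacent to $r$ in $T$. Let vehicle 1 go to $M$ and back, and let vehicle 2 follow the walk of Note 2 that misses $M$. This gives $\lambda=0$.

Otherwise $n=1$, $r$ is the inner node, $L=2$ and $a_e=1$ on $F$. Pieces with one edge give $p_e=2\lambda$, while a single working vehicle gives $p(F)=\lambda(|F|+2)$. So $\lambda=0$ unless $|F|=2$.

Once $\lambda=0$, the partial sums of $p$ along the Euler tour agree at any two visits to leaves of different types, and $p(F)=0$. All the partial sums are then equal, so $p=0$.

In the exceptional case, the aggregate inequality is the sum of the inequalities $ax^k\ge2y^k(F)$. These induce different facets by Theorem 9 below. ♦

### 4.2 Disaggregate and P-aggregate inequalities

Here the configuration need not be full. Let $H$ consist of one required edge inside each inner node other than $r$. Put $\varepsilon=2$ if $r$ is inner and $\varepsilon=0$ otherwise. Inequalities (21) to (24) of [4] are

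$$ax^\Omega\ge\varepsilon+2y^\Omega(H)+\sum_{e\in F}a_e(2y_e^\Omega-1).\tag{11}$$

**Theorem 9** *For every HC or HC₀₂ configuration and every nonempty proper subset $\Omega$ of the fleet, (11) is valid for* KWRPP(G). *It is facet-inducing if and only if $|\Omega|=1$, or $r$ is a leaf, or $a(F)>2$. In particular, it is always facet-inducing when $L\ge3$.*

**Proof:** Inequality (11) is (8) with $D=F\cup H$, $b_e=2a_e$ on $F$ and $b_e=2$ on $H$. We check validity for one route, which is also stated in [4]. If its walk visits a leaf, add both directions of every unserviced edge of $F$ and complete the result. This gives a tour at an extra cost of at most $\sum_{e\in D}b_e(1-y_e)$, and Lemma 1 applies. If the walk visits no leaf, it visits at least $y(H)+1$ inner nodes. Its cost is then at least $2y(H)\ge2+2y(H)-a(F)$, as required.

By (∗), $ax\ge\alpha$ is a $D$-facet. We claim that all the constraints of $\mathcal B$ with $|U|=1$ are tight at $b$. For an edge of $H$, use the last walk of Note 2. For $e=st\in F$ with $\pi_s\ge\pi_t$, follow $T_{st}$, return along an Euler trail of $F-e$, and complete. This costs $\alpha-2a_e$.

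Thus $b$ is a vertex of $\mathcal B$. The constant term is $\varepsilon-a(F)$, and Theorem 4 gives the result. Finally, $a(F)\ge|F|\ge L$. ♦

**Note 4** The cases with zero constant term also give two exceptions to statements in [4]. Theorem 4 there must exclude $K=|F|=2$ with the depot in $M_1$, as our Theorem 8 shows. Theorem 3 there must exclude $K=3$ and $|F|=2$ with the depot in $M_1$ and both lifting edges $e,e'$ in $M_2$, and the symmetric case. Indeed, (10) is then the sum of the facet-inducing inequalities $ax^k\ge2y^k_e+2y^k(F)$ for $k\in\Omega$ and $ax^k\ge2y^k_{e'}+2y^k(F)$ for $k\notin\Omega$.

## 5 Path-Bridge inequalities

A Path-Bridge configuration [12] has two nodes $A,Z$ and $Q\ge1$ internally disjoint paths $A,M^i_1,\dots,M^i_{n_i},Z$ of $G^*$, with $n_i\ge2$, that together contain all the nodes. The set $F$ consists of $B\ge0$ required edges between $A$ and $Z$, and $N=Q+B$ is odd and at least 3. We call the paths and the edges of $F$ *strands*.

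Let $S_i=\{M^i_1,\dots,M^i_{n_i}\}$ and $\omega_i=1/(n_i-1)$. Give the nodes the *positions* $\theta(A)=0$, $\theta(Z)=1$ and $\theta(M^i_j)=(j-1)\omega_i$. The coefficients and the right-hand side are

$$a(v,w)=|\theta(v)-\theta(w)|+\sum_{i:\,|\{v,w\}\cap S_i|=1}\omega_i,\qquad\alpha=N+1+2\sum_i\omega_i,$$

for $v\ne w$. Each edge of path $i$ costs $\omega_i$, and each edge between $A$ and $Z$ costs 1. With $V_\tau=\{v:\theta(v)\le\tau\}$, we have

$$ax=\int_0^1x(\delta(V_\tau))\,d\tau+\sum_i\omega_i\,x(\delta(S_i)).\tag{12}$$

This is the familiar description by nested handles and teeth of the path inequalities of [10]. Throughout, $\tau\in(0,1)$ is not the position of a node.

Fix a closed walk $x$. For $1\le j<n_i$, the *gap* between $M^i_j$ and $M^i_{j+1}$ is *covered* if $x$ uses an edge with both ends in $S_i$, one on each side of the gap. The uncovered gaps cut $S_i$ into intervals. Those containing a visited node are the *blocks* of $S_i$.

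**Lemma 4** *Let $x$ be a closed walk of $G^*$ not contained in a single $S_i$. If it visits $s_i$ nodes of each $S_i$ and traverses $\eta$ different edges of $F$, then*

$$ax\ge2\sum_i\omega_is_i+2\eta-N+1+\sum_i\omega_i\sum_{I\text{ block of }S_i}\bigl(x(\delta(I))-2\bigr),\tag{13}$$

*and every term of the last sum is nonnegative.*

**Proof:** Let $\nu(\tau)$ be $\eta$ plus the number of paths whose gap at $\tau$ is covered. Then $x(\delta(V_\tau))$ is even and at least $\nu(\tau)$. Since $\nu(\tau)\le N$ and $N$ is odd,

$$x(\delta(V_\tau))\ge2\nu(\tau)-N+1.\tag{14}$$

If $S_i$ has $\kappa_i$ covered gaps, then $\int_0^1\nu=\eta+\sum_i\omega_i\kappa_i$. Also, $\kappa_i$ plus the number of blocks of $S_i$ is at least $s_i$. The walk uses no edge between different blocks of $S_i$, so $x(\delta(S_i))=\sum_Ix(\delta(I))$. Substituting in (12) gives (13). Finally, the walk meets every block and is contained in none, so $x(\delta(I))\ge2$. ♦

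**Note 5** The following tours cost $\alpha$:

(i) all the strands and one additional edge between $A$ and $Z$, half of them in each direction;

(ii) all the strands but path $i$, half in each direction, with both directions of all the edges of path $i$ except one.

**Lemma 5** *Path-Bridge configurations satisfy (∗).*

**Proof:** For a tour, the terms of (13) before the last sum add up to $\alpha$. This proves the bound.

Let $u$ be constant on the tight tours. By (ii), $u_{vw}+u_{wv}$ has a common value $2\mu_i$ on path $i$. Any two strands are traversed once, in opposite directions, by a tour of type (i) if $B\ge1$, or of type (ii) if $B=0$. Exchanging their directions shows that forward weight minus backward weight is the same for all strands. After adding a potential, $u$ is symmetric on every edge of the strands.

Let $\sigma$ be the total weight of the strands. A tour (ii) has weight $\sigma+(n_i-1)\mu_i$, and a tour (i) repeating $e\in F$ has weight $\sigma+u_e$. So $u$ is a multiple of $a$ on the strands, and we may assume that it vanishes there.

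Reversing a tour preserves its cost. It thus suffices to find, for each other edge $g$, a tight tour using $g$ once and otherwise only edges of the strands.

- If $g$ joins $A$ and $Z$, use (i).
- If $g$ joins two other nodes of one path, take a tour (ii) whose missing edge is not between them, and replace one copy of the subpath between them by $g$.
- Let $g$ join $M^i_j$ and $M^l_k$, with $i\ne l$ and $\theta(M^i_j)\le\theta(M^l_k)$. Follow path $l$ from $A$ to $M^l_k$, then $g$, then path $i$ to $Z$. Attach the remaining nodes of path $i$ from $A$, and those of path $l$ from $Z$, by doubled edges. This costs $3+2\omega_i+2\omega_l$, and adding the other $N-2$ strands gives a tight tour. ♦

### 5.1 Aggregate inequalities

Let the configuration be full and let $J\subseteq\{1,\dots,Q\}$. For each $i\in J$, choose different required edges $e_i,e_i'$ inside one node of $S_i$. For a nonempty proper subset $\Omega$ of the fleet, define the *lifted aggregate Path-Bridge inequality*

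$$\sum_{k=1}^{\widehat K}ax^k\ge\alpha+2\sum_{i\in J}\omega_i\bigl(y^\Omega_{e_i}-y^\Omega_{e'_i}\bigr).\tag{15}$$

For $J=\emptyset$ this is the aggregate inequality.

**Theorem 10** *Consider a full Path-Bridge configuration. If $r\notin\{A,Z\}$, the aggregate inequality is not facet-inducing. If $r\in\{A,Z\}$, then (15) is valid for* KWRPP(G), *and it is facet-inducing if and only if:*

1. *for every $i\notin J$, each node of $S_i$ contains exactly one required edge, and*
2. *$J\ne\emptyset$, or $N\ge5$, or some edge joins $A$ and $Z$.*

**Proof:** We apply (13) to the union of the walks of the vehicles. If $r\in S_i$ and this union costs $\alpha$, the block containing $r$ is left only once. One vehicle then services all the required edges of the other $N-1\ge2$ strands, and Note 1 gives the first statement.

By symmetry, assume that $r=A$. If $e_i,e_i'$ are serviced by different vehicles, their block $I$ has $x(\delta(I))\ge4$. This proves validity. It also shows that, in a splitting, each block of $S_i$ with $i\notin J$ is entered only once. By Note 1, condition 1 is necessary.

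*Sufficiency.* Let $(\lambda,p)$ satisfy (6). There are splittings in which vehicle 1:

- stays in $A$;
- follows an initial part of a path, not reaching $Z$, and returns, while vehicle 2 does the rest of a tour (ii);
- traverses an edge of $F$ twice, while vehicle 2 traverses the other strands.

They give

$$p=0\text{ inside }A,\qquad p(E_R(M^i_j))=2\omega_i\lambda,\qquad p_e=2\lambda\quad(e\in F).\tag{16}$$

Suppose that $J\ne\emptyset$. For $i\in J$, let both vehicles follow path $i$ to $Z$. Vehicle 1 returns by one other strand, and vehicle 2 uses the remaining $N-2$. The cost is $\alpha+2\omega_i$, so this is a splitting when vehicle 1 services $e_i$ and vehicle 2 services $e_i'$. Hence $p$ vanishes inside $Z$ and inside the nodes of $S_i$, except possibly on $e_i,e_i'$.

Some node of $S_i$ contains neither edge, so $\lambda=0$ by (16). Condition 1 now shows that $p$ is supported on the chosen pairs, and (16) shows that it sums to zero on each pair. The splitting just described gives $p_{e_i}=0$. Thus $p=0$.

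Suppose that $J=\emptyset$. By condition 2, some tour of Note 5 travels between $A$ and $Z$ at least four times. It can be split so that both vehicles visit $Z$, and hence $p=0$ inside $Z$. Letting vehicle 1 do all the work, we get from (16)

$$\lambda\alpha=p(E_R)=\lambda\Bigl(2\sum_i\omega_in_i+2B\Bigr)=\lambda(\alpha+N-1).$$

So $\lambda=0$, and $p=0$ by condition 1.

*Necessity of condition 2.* Assume that condition 1 holds and condition 2 fails. Then $J=\emptyset$, $Q=3$, $B=0$, and no edge joins $A$ and $Z$. Let $H_i$ be the set of required edges in the nodes of $S_i$, and let $h$ be a required edge inside $Z$. We claim that every splitting satisfies

$$ax^1=2\sum_i\omega_iy^1(H_i)-2y^1_h.\tag{17}$$

Since $\alpha=2\sum_i\omega_in_i-2$, this equation holds for one vehicle exactly when it holds for the other. We may thus assume that vehicle 2 services $h$.

Each block is entered once, and so belongs to one vehicle. Let $\nu^1(\tau)$ be the number of gaps at $\tau$ lying inside blocks of vehicle 1. Counting nodes and blocks as in Lemma 4, we obtain

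$$ax^1-2\sum_i\omega_iy^1(H_i)=\int_0^1\bigl(x^1(\delta(V_\tau))-2\nu^1(\tau)\bigr)\,d\tau.$$

Let $\theta^*$ be the largest position visited by vehicle 1. The integrand vanishes for $\tau>\theta^*$. For $\tau<\theta^*$, both vehicles cross $\delta(V_\tau)$. As (14) is tight for their union, all three gaps at $\tau$ are covered and each vehicle crosses exactly twice. Therefore $\nu^1$ is constant on $(0,\theta^*)$, with value 1 or 2.

Suppose that $\theta^*>0$ and this value is 2. The first blocks of two paths belong to vehicle 1, and both end at position $\theta^*$. If $\theta^*<1$, then $\nu\le1$ just above $\theta^*$, and equality in (14) contradicts the fact that vehicle 2 reaches $Z$. If $\theta^*=1$, each $S_i$ is a single block. Vehicle 2 must then go from $A$ to $Z$ and back through its only block, entering it twice, which is again impossible.

The integrand is therefore zero. This proves (17), a nonzero equation (6). ♦

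### 5.2 Disaggregate and P-aggregate inequalities

Again the configuration need not be full. Let $H_i$ consist of one required edge inside each node of $S_i$ other than $r$. Put $\varepsilon=2\omega_i$ if $r\in S_i$, and $\varepsilon=0$ if $r\in\{A,Z\}$. The *disaggregate* and *P-aggregate Path-Bridge inequalities* are

$$ax^\Omega\ge2\sum_i\omega_iy^\Omega(H_i)+2y^\Omega(F)+\varepsilon-N+1.\tag{18}$$

**Theorem 11** *For every nonempty proper subset $\Omega$ of the fleet, (18) is valid for* KWRPP(G). *It is facet-inducing, except when $|\Omega|\ge2$, $N=3$ and $r\in S_i$ for some $i$ with $n_i=2$, in which case it is not.*

**Proof:** For one route, validity follows from Lemma 4 unless its walk stays in some $S_i$. In that case it visits at least $y(H_i)+1$ nodes of $S_i$ and costs at least $2\omega_iy(H_i)$. This suffices because $\varepsilon\le2\le N-1$.

Inequality (18) is (8) with $D=F\cup\bigcup_iH_i$, $b_e=2$ on $F$ and $b_e=2\omega_i$ on $H_i$. By Lemma 5, $ax\ge\alpha$ is a $D$-facet.

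For $e\in F$, traversing all the other strands once costs $\alpha-2$ and can service $D\setminus\{e\}$. For $e\in H_i$ inside $M^i_j$, take the tour (ii) that misses the edge following $M^i_j$, and remove its visit to $M^i_j$. This costs $\alpha-2\omega_i$ and can service $D\setminus\{e\}$.

All the constraints of $\mathcal B$ with $|U|=1$ are thus tight, so $b$ is a vertex. The constant $\varepsilon-N+1$ vanishes exactly when $N=3$ and $\varepsilon=2$. Theorem 4 completes the proof. ♦

## 6 Conclusions and future research directions

For a facet of the route polyhedron that depends on the traversal variables, aggregation over at least two, but not all, of the vehicles gives a facet exactly when the constant term is nonzero. This explains the exceptions found in [4], and it settles the disaggregate and P-aggregate Honeycomb, Honeycomb₀₂ and Path-Bridge inequalities.

Aggregation over the whole fleet depends on how tight tours can be shared between two vehicles. The resulting conditions are easy to check for Path-Bridge inequalities, while deciding them is NP-complete for Honeycomb inequalities.

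We have not found a combinatorial form of Theorem 2 covering all aggregate Honeycomb₀₂ inequalities. Separation procedures for (15) and (18), and their effect in a branch-and-cut algorithm, also remain to be studied.
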